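# A threshold theorem for the training of noisy parametrized quantum circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-unital channels can keep the loss variance of a deep noisy circuit from vanishing. At random parameters, however, this variance comes from the last few layers, and the circuit forgets its input. We show that training can undo this loss of depth in suitably designed circuits. For every bounded-error quantum computation, we construct a polynomial-size circuit with a one-local observable and an independent trainable gate on every qubit in every layer. Its fixed channels use measurement and reset, act on at most eight qubits, and are not geometrically local. Under independent single-qubit Pauli noise between layers, below a constant threshold, every local minimum of the loss is global. Perturbed gradient descent approximates such a minimum with polynomially many shots from any starting point. The trained circuit is fault tolerant, depends on its input across its whole depth, and displays the result of the computation in its last gates. Arbitrary weak single-qubit noise is also allowed if it is known. Conversely, consider any layered circuit of depth $L$ under constant depolarizing noise. An optimizer that adjusts Haar-random initial gates using only the results of $M$ two-outcome shots needs $\Omega(L/\log M)$ adaptive rounds to restore the dependence on the input. For our circuits, $L+3$ rounds suffice.

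## I. Introduction

The trainability of variational quantum algorithms is usually assessed at random parameters. If the variance of the loss is exponentially small in the number $n$ of qubits, the model has a barren plateau (BP) [1]. Unitary circuits under depolarizing noise fare worse, since their entire landscape flattens exponentially with depth [2]. Non-unital channels change this picture and can sustain a large variance at any depth [3, 4].

Crognaletti, Grossi and Bassi [5] described these regimes within one model, in which local 2-designs alternate with arbitrary channels. They traced the variance created by noise to a mechanism that they called *absorption*. In its most easily realized form, components of the observable are absorbed into the identity. They stressed that the resulting variance does not signal computational power, because all dependence on the initial state is lost. In the same vein, noisy random circuits have logarithmic effective depth [3], and their expectation values can be estimated classically [6]. This supports the proposed link between absence of BPs and classical simulability [7].

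These statements concern typical parameters. With reset or non-unital noise, special parameters can support long computations [8–11]. What matters for a variational algorithm is whether an optimizer can travel from the former to the latter. Angrisani *et al.* asked, in the noiseless setting, whether training can lead from a random, classically tractable region to an intractable optimum [12]. Constant noise adds two obstacles. First, all but the last logarithmically many layers start with unmeasurably small gradients. Second, the natural remedy is error correction, which is designed to make the output insensitive to individual gates.

Earlier positive results do not face this combination. The trainable, classically hard models of Ref. [13] place the hard computation in a noiseless part of the circuit that is never randomized. Ref. [14] proves that certain local minima are classically hard and quantumly easy to find, but it optimizes over states, using thermal perturbations on an ideal quantum computer. Refs. [11, 15] give variance bounds for non-unitary circuits, which do not by themselves imply convergence. Layerwise learning [16] is a heuristic. In situ calibration of error-correcting circuits [17] uses syndrome records from a code that is already operating.

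In this work we overcome both obstacles within the circuit model of Ref. [5]. We construct circuits with bounded-size measure-and-reset channels that are effectively shallow at random parameters under depolarizing noise. Below a constant threshold of single-qubit noise, gradient descent turns them into fault-tolerant computers. Absorption provides the gradient of the last layer, and each trained layer passes a gradient to the one before it. We also prove, for all layered circuits under constant depolarizing noise, that optimizers driven by measured losses can advance by only logarithmically many layers per round.

## II. Motivating examples

We consider $n$ qubits and the loss

$$\mathcal L(\theta)=\mathrm{Tr}[\Phi_\theta(\rho)H],\qquad \Phi_\theta=\mathcal U_{L+1}\circ\mathcal E_L\circ\mathcal U_L\circ\cdots\circ\mathcal E_1\circ\mathcal U_1, \tag{1}$$

with $\|H\|_\infty\le1$. Each $\mathcal U_l$ applies a trainable gate to every qubit. A *wire* is a pair consisting of a qubit and a layer, so there are $N=n(L+1)$ wires. Wire $j$ carries the gate

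$$U_j=\theta_{j0}\mathbb 1-i(\theta_{j1}X+\theta_{j2}Y+\theta_{j3}Z),\qquad \theta_j\in S^3\subset\mathbb R^4 .$$

A uniform $\theta_j$ gives a Haar-random gate. When the other gates are fixed, $\mathcal L=\theta_j^TA_j\theta_j$ for a real symmetric $4\times4$ matrix $A_j$.

The fixed channels are $\mathcal E_l=\mathcal N_l\circ\mathcal W_l$, where $\mathcal W_l$ is the intended operation and $\mathcal N_l$ is a product of single-qubit noise channels. These may differ from wire to wire. The noise has *strength* at most $p_0$ if each of them is within diamond distance $p_0$ of the identity. Depolarizing noise of rate $p$, namely $\omega\mapsto(1-p)\omega+p\mathbb 1/2$, has strength at most $2p$.

Two examples show the difficulty. First, take one qubit with $\mathcal E_l(\omega)=(1-p)\omega+p|0\rangle\langle0|$. Absorption keeps the variance of $\langle Z\rangle$ bounded away from zero. Nevertheless, a gate followed by $k$ such channels changes the loss by at most $2(1-p)^k$, whatever the parameters. Training cannot reach the early layers unless the later ones protect information.

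Second, store a bit in a repetition code of odd length $b$, and let the loss be the probability that the majority is wrong. If one layer applies $X$ to all qubits, the noiseless loss takes its worst value, and its derivatives in that layer vanish up to order $b$. The earlier layers are then rewarded for corrupting the bit.

The trouble in the second example is that trainable gates can exchange the two code states. We therefore use two states that no unitary can exchange. Call a qubit *live* if it is prepared in $|0\rangle$, and *dead* if it is prepared in $\mathbb 1/2$. To *read* a qubit is to measure $Z$, with outcome $y=\pm1$. Set $s=1$ for live and $s=0$ for dead. After Pauli noise and the gate on wire $j$,

$$\mathbb E\,y=s\,c_j,\qquad c_j=\mu_j(1-2u_j),\qquad u_j=\theta_{j1}^2+\theta_{j2}^2, \tag{2}$$

where $\mu_j\in[1-p_0,1]$ is the damping due to noise. If the rest of the circuit rewards the outcome $+1$, then $u_j=0$ is optimal, however badly the earlier layers behave.

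## III. Self-calibrating channels

We start from the usual threshold theorem for general independent noise. Throughout, $C$ is a circuit of size $|C|$ over a fixed universal gate set, which outputs some string $x\in\{0,1\}^m$ with probability at least $9/10$.

**Theorem III.1** (Fault tolerance [8, 9]). *There is a constant $\epsilon_{\rm th}\in(0,1)$ with the following property. From $C$ one can construct in polynomial time a circuit $\bar C$ acting on $|0\cdots0\rangle$, made of layers of one- and two-qubit channels, including reset. Suppose that, before each layer, each qubit undergoes an arbitrary single-qubit channel within diamond distance $\epsilon_{\rm th}$ of the identity. Then, for each $i\le m$, measuring the $i$-th output qubit of $\bar C$ gives $x_i$ with probability at least $2/3$.*

In this form of the theorem, each logical output is decoded level by level into one physical qubit, at the cost of an error $O(\epsilon_{\rm th})$. See Refs. [20, 21] for treatments of that step. Let $\bar C$ have $w$ *data qubits* and $L$ layers. By prepending layers of resets, we may assume $L\ge|C|$. Fix

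$$q=\epsilon_{\rm th}/24,\qquad p_0=\alpha_0=\min\{\epsilon_{\rm th}/6,\,1/100\},\qquad \nu=1/200 .$$

Each data qubit is accompanied by two *flag* qubits labelled $X$ and $Z$, two *courier* qubits, and a *memory* of $7b$ qubits. The number $b\in O(\log L)$ is fixed in Appendix B.

**Tests.** Each data wire is tested at random in two conjugate bases, as in quantum key distribution [22]. A sender acts before the wire and a receiver acts after it.

- For each $B\in\{X,Z\}$, with probability $q$ the *sender* replaces the data by the $+1$ eigenstate of $B$, makes flag $B$ live, and makes the other flag dead. With the remaining probability $1-2q$, it leaves the data alone and makes both flags dead.
- For each $B\in\{X,Z\}$, with probability $q$ the *receiver* reads flag $B$ and measures $B$ on the data, obtaining $y$ and $y'$ respectively. Its *score* is then $\tau=y$ with probability $2/3$ and $\tau=yy'$ with probability $1/3$. With the remaining probability $1-2q$, it leaves the data alone and draws a uniform sign $\tau$. Finally, it makes a courier live if $\tau=+1$ and dead otherwise.

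All these choices are independent. In particular, the sender and the receiver share no classical side channel.

For each gate in layer $l$ of $\bar C$, including identity gates, $\mathcal W_l$ contains one block. This block applies the receivers, then the gate, then the senders. In $\mathcal W_L$, the senders are replaced by a computational-basis measurement of the data. The two couriers are written in alternate layers.

**Memory.** For each $l=0,\dots,L$, the memory qubits are partitioned into $b$ *cells* of seven qubits. The partitions are chosen at random once, as in von Neumann's multiplexing [18, 19]. In $\mathcal W_l$, each cell of partition $l$ reads its qubits. Cell 1 also reads the courier written in the previous layer, with outcome $y_c$. For the other cells, set $y_c=-1$. If $k$ of its seven outcomes equal $-1$, a cell becomes live with probability

$$g=\nu+(1-3\nu)\,\mathbf 1[k\le1]+\frac{\nu}{8}\big(7-k+\mathbf 1[y_c=+1]\big), \tag{3}$$

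and dead otherwise. It then prepares all seven qubits accordingly. Note that $\nu\le g\le1-\nu$, and that changing any outcome from $-1$ to $+1$ raises $g$ by at least $\nu/8$.

Thus $\mathcal W_l$ is a tensor product of blocks on at most eight qubits, and $n=w(7b+5)$.

**State and observable.** In $\rho$, the senders have acted on data qubits in the state $|0\rangle$. Each courier, and each cell of partition 0, is independently live with probability $1/2$. The observable is

$$H=H_0+\lambda H_1,\qquad H_0=-\frac1w\sum_{a=1}^wG_a,\qquad H_1=-\frac1m\sum_{i=1}^mZ_{{\rm out},i}. \tag{4}$$

Here $G_a$ is $1/(8b)$ times the sum of $Z$ over the $a$-th memory and its last-written courier. The small weight $\lambda$ is fixed in Appendix C. We write $\mathcal L=\mathcal L_0+\lambda\mathcal L_1$ accordingly.

**Calibration.** The *signal wires* are the memory wires, the flag wires in layers $l\le L$, and the courier wires leading to a cell or to $H$. The *data wires* are those of the data qubits in layers $l\le L$. The *answer wires* are those of the output qubits in layer $L+1$. The contents of all other wires are discarded, so their gates do not affect the loss.

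**Definition III.1** (Calibration). Let $e_0,\dots,e_3$ be the standard basis of $\mathbb R^4$. Assign target subspaces and ranks as follows.

| Wire $j$ | Target $S_j$ | Rank |
|---|---|---|
| signal, layer $l$ | $\mathrm{span}(e_0,e_3)$ | $L+2-l$ |
| data, layer $l$ | $\mathrm{span}(e_0)$ | $L+3-l$ |
| answer, $x_i=0$ | $\mathrm{span}(e_0,e_3)$ | $L+3$ |
| answer, $x_i=1$ | $\mathrm{span}(e_1,e_2)$ | $L+3$ |

Let $\alpha_j\in[0,\pi/2]$ be the angle between $\theta_j$ and $S_j$. Wire $j$ is *calibrated* if $\alpha_j\le\alpha_0$. A point $\theta$ is calibrated if all signal, data and answer wires are.

## IV. Results

### A. A speed limit on training

We first bound how quickly effective depth can grow in any circuit of the form (1).

**Definition IV.1** (Training protocol). The initial gates $U_j^0$ are independent and Haar random. A *shot* runs the circuit on some input with gates $V_jU_j^0$ and performs a two-outcome measurement. In each *round*, the protocol chooses a list of shots using only private randomness and the outcomes of earlier rounds. It chooses its final gates $V_jU_j^0$ in the same way.

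This describes optimizers that move the current gates according to measured losses. It excludes overwriting the gates with good values known in advance. If every hardware gate carries an unknown Haar-random offset, every algorithm based on two-outcome shots has this form.

**Theorem IV.1** (Speed limit). *Let the $\mathcal W_l$ be arbitrary channels, and let the noise be depolarizing with rate $0<p<1$. Let $\theta$ be the output of a training protocol with $R\le L$ rounds and at most $M$ shots. For all states $\omega,\omega'$ and all observables $O$ with $\|O\|_\infty\le1$,*

$$\mathbb E\,\big|\mathrm{Tr}[O\,\Phi_\theta(\omega-\omega')]\big|\le2(M+1)(1-p)^{k-1},\qquad k=\Big\lfloor\frac{L+1}{R+1}\Big\rfloor. \tag{5}$$

The proof is in Appendix A. For $R=M=0$, this is an effective-depth bound of the kind proved in Ref. [3]. In general, restoring a constant dependence on the input requires $R+1\in\Omega(pL/\log M)$. The bound leaves room for polynomial-time training, and we now show that it is attained up to the logarithm.

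### B. The threshold theorem

The circuits of Section III have the following property, proved in Appendix B.

**Proposition IV.1** (Propagation of the gradient). *The number $b\in O(\log L)$ and the partitions can be chosen so that the following holds for some $\gamma\in(0,1)$ with $1/\gamma\le w\,\mathrm{poly}(L)$. Let the noise be Pauli with strength at most $p_0$, and let $0<\lambda\le1/16$. If all wires of lower rank than $j$ are calibrated, then, as a function of $\theta_j$,*

$$\mathcal L=\mathrm{const}+\theta_j^T(D_j+\lambda B_j)\theta_j. \tag{6}$$

*The matrix $D_j$ is diagonal, has kernel $S_j$, and has its other eigenvalues in $[\gamma_j,2]$. Here $\gamma_j=\lambda/(2m)$ for answer wires and $\gamma_j=\gamma$ otherwise. For data wires, $B_j$ is the matrix of $\mathcal L_1$, and $\|B_j\|\le1$. For the other wires, $B_j=0$.*

No assumption is made on the remaining gates. Moreover, small errors at lower ranks change the eigenvalues of $D_j$ but leave its kernel fixed. This prevents errors from accumulating with depth.

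We consider two optimizers. Neither is told the ranks or the targets.

*Perturbed gradient descent*, in the spirit of Ref. [23], runs in epochs. An epoch begins by replacing every $\theta_j$ with the normalization of $\theta_j+r\eta_j$, where the $\eta_j$ are independent and uniform on $S^3$, and $r=\alpha_0/4$. It continues with $T$ simultaneous updates

$$\theta_j\leftarrow\frac{\theta_j-\hat g_j/4}{\|\theta_j-\hat g_j/4\|}, \tag{7}$$

where $\hat g_j$ is a finite-shot estimate of the gradient on the sphere.

*Gatewise minimization*, a parallel version of the method of Ref. [24], estimates all the matrices $A_j$ in one round. It then replaces every $\theta_j$ by a lowest eigenvector of its estimate.

**Theorem IV.2** (Threshold theorem for training). *Given $C$ and $\epsilon\in(0,1)$, the circuit of Section III can be constructed in expected time $\mathrm{poly}(|C|,1/\epsilon)$ so that the following holds for all single-qubit Pauli noise of strength at most the absolute constant $p_0$.*

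*(a) Every local minimum of $\mathcal L$ is a global minimum and is calibrated.*

*(b) From any initial point, with probability at least $1-\delta$, perturbed gradient descent outputs a calibrated point that is within distance $\epsilon$ of a global minimum in every gate. It uses $\mathrm{poly}(|C|,1/\epsilon,\log(1/\delta))$ shots and time. Gatewise minimization achieves the same in $L+3$ rounds.*

*(c) At every calibrated point, the data qubits execute $\bar C$ with noise below $\epsilon_{\rm th}$. The $i$-th answer gate flips $|0\rangle$ with a probability within $10^{-4}$ of $x_i$. Moreover, two fixed input states $\rho^\pm$ satisfy $\mathrm{Tr}[H\Phi_\theta(\rho^--\rho^+)]\ge1/3$.*

*The same conclusions hold for arbitrary single-qubit noise of strength at most $p_0$, provided that the blocks may depend on the noise.*

The proof is in Appendix C. Both optimizers are training protocols when started from Haar-random gates. Hence, under depolarizing noise of constant rate $0<p\le p_0/2$ and with polynomially many shots, the optimal number of rounds for these circuits lies between $\Omega(L/\log L)$ and $L+3$.

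The theorem also covers miscalibration of any size. Suppose that every gate other than the answer gates is preceded by an arbitrary, fixed, unknown unitary. This translates the parameters on the right, which commutes with both optimizers. Training therefore still succeeds and still reveals $x$, although no good initialization is known.

### C. Connection with classical simulability

At initialization, these circuits show the usual features of absorption into the identity.

**Proposition IV.2** (Random parameters). *Take the circuits of Theorem IV.2 with depolarizing noise of constant rate $0<p\le p_0/2$, and let $\theta$ be Haar random.*

*(a) The variance of $\mathcal L$ is $\Omega(1/n)$.*

*(b) The gradient of a gate in layer $l$ has expected norm $O((1-p)^{L-l})$.*

*(c) A classical algorithm estimates $\mathcal L(\theta)$ with mean squared error $\eta^2$ in time $\mathrm{poly}(n,L,1/\eta)$.*

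The proof is in Appendix A. The minima, in contrast, are hard to find classically.

**Corollary IV.1.** *For these circuits, unless $\mathsf{BQP}=\mathsf{BPP}$, no classical randomized polynomial-time algorithm finds a point within distance $1/10$ of a local minimum in every gate.*

*Proof.* Let $C$ decide an instance of a $\mathsf{BQP}$ problem, so that $m=1$. Local minima are calibrated. At any point within distance $1/10$ of one, the answer gate has $u_j>1/2$ exactly when $x=1$. ∎

## V. Discussion

Absorption into the identity carries no information about the input [5]. Our results show that it can still start a process that recovers the full depth of a noisy circuit. Logarithmic effective depth, exponentially small gradients in early layers, and classical simulability can all hold at initialization without preventing training. What constant depolarizing noise does impose, on the protocols of Definition IV.1, is a number of rounds nearly linear in the depth. Some non-unitary ingredient is necessary, since unitary $\mathcal W_l$ under the same noise give a landscape that is flat everywhere [2].

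Theorem IV.2 is an existence result. The circuits and the loss are engineered, the connectivity is unrestricted, and the polynomial bounds have large degree. Noise acts between blocks, and the testing and memory operations inside a block are ideal. Training also gives no speedup over running $C$ on an already calibrated device.

Two extensions seem especially useful. One is to unknown non-unital or correlated noise, for which the exact independence in Lemma B.1 can fail. The other is to determine whether effective depth also grows during the training of generic, geometrically local circuits with reset.

## Appendix A: Proof of Theorem IV.1 and Proposition IV.2

We use a path expansion [6, 25], grouped by the local subspaces of Ref. [5]. Let $\Psi$ consist of $k$ Haar-random gate layers, separated by $k-1$ channels $\mathcal N_l\circ\mathcal W_l$ with depolarizing noise. At gate layer $l$, insert the projector onto the span of Pauli strings with support exactly $\kappa_l$. For Hermitian $A$ and $\|O\|_\infty\le1$, this gives

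$$\mathrm{Tr}[O\Psi(A)]=\sum_{\kappa=(\kappa_1,\dots,\kappa_k)}f_\kappa .$$

Define the weight of $\kappa$ as $|\kappa|=\sum_{l\ge2}|\kappa_l|$.

**Lemma A.1.** *If every sequence in a set $K$ has weight at least $\ell$, then $\mathbb E\big(\sum_{\kappa\in K}f_\kappa\big)^2\le(1-p)^{2\ell}\|A\|_1^2$.*

*Proof.* The term $f_\kappa$ is linear in the Bloch rotation matrix of each wire in $\kappa$, and independent of the other gates. These matrices are independent and have mean zero, so distinct terms are orthogonal. At $p=0$, it follows that $\sum_\kappa\mathbb Ef_\kappa^2\le\|A\|_1^2$. Noise multiplies $f_\kappa$ by $(1-p)^{|\kappa|}$. ∎

If $A$ is traceless, then $f_\kappa=0$ whenever some $\kappa_l$ is empty, because adjoint channels fix the identity. Hence, for any two states,

$$\mathbb E\,|\mathrm{Tr}[O\Psi(\omega-\omega')]|\le2(1-p)^{k-1}. \tag{A1}$$

*Proof of Theorem IV.1.* Define a truncated experiment as follows. For each shot of round $a$, replace the state entering the last $ak$ gate layers by $\mathbb 1/2^n$. In this experiment, the choices made for round $a$ depend on $U^0$ only through the last $(a-1)k$ layers.

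Call the $k$ layers preceding those the $a$-th window. Condition on the choices for round $a$ and on all initial gates outside this window. The gates $V_jU_j^0$ inside it are then independent and Haar random. The state entering the window is fixed, and so is the $\pm1$ observable of the shot, pulled back to the end of the window. By (A1), the true and truncated outcome probabilities of the shot differ in expectation by at most $(1-p)^{k-1}$.

Couple the two experiments using the same $U^0$, the same private randomness, and one uniform variable per shot. They can differ only if, for some shot of the truncated run, this variable falls between the two outcome probabilities. That has probability at most $M(1-p)^{k-1}$.

The final choice of $V$ in the truncated experiment is independent of window $R+1$. For that experiment, (A1) therefore bounds the left side of (5) by $2(1-p)^{k-1}$. The quantity being averaged is at most 2, so the coupling adds at most $2M(1-p)^{k-1}$. ∎

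For a unit tangent vector $e\perp\theta_j$, the directional derivative is

$$2e^TA_j\theta_j=\mathcal L\big|_{(\theta_j+e)/\sqrt2}-\mathcal L\big|_{(\theta_j-e)/\sqrt2}. \tag{A2}$$

*Proof of Proposition IV.2.* (a) Condition on all gates before the last layer. The terms of $H$ then contribute independently, with mean zero. Each of the $7bw$ memory qubits has a coefficient of magnitude $1/(8bw)$ and a Bloch vector of length at least $(1-p)\nu$. The variance is thus at least $7bw(1-p)^2\nu^2/(3(8bw)^2)\in\Omega(1/n)$.

(b) Combine (A2) with (A1), applied to the layers after $l$.

(c) Keep only sequences of weight at most $\ell=\lceil p^{-1}\ln(1/\eta)\rceil$. Lemma A.1 bounds the error. In a nonzero term, $\kappa_{L+1}$ is a single qubit, and $\kappa_l$ lies in the union of the blocks that meet $\kappa_{l+1}$. Given $\kappa_{l+1}$, it is therefore specified by at most $8|\kappa_{l+1}|$ bits. So only $n2^{O(\ell)}$ terms remain. Each involves operators on $O(\ell)$ qubits and can be evaluated in time $2^{O(\ell)}\mathrm{poly}(n,L)$, since $\rho$ is a product over bounded groups of qubits. ∎

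## Appendix B: Proof of Proposition IV.1

### 1. The scores

Consider a data wire $j$, and let $c_X,c_Z$ be the factors (2) of its flags. Put

$$v_j=\theta_{j2}^2+\theta_{j3}^2,\qquad d_Z=\mu_j^Z(1-2u_j),\qquad d_X=\mu_j^X(1-2v_j),$$

where $\mu_j^B\in[1-p_0,1]$ is the damping of the $B$ component of the Bloch vector. Thus $d_B$ is the mean of $B$ after its $+1$ eigenstate crosses the wire.

**Lemma B.1.** *For all parameters, the scores are mutually independent, and*

$$\mathbb E\,\tau=\frac{q^2}{3}\sum_{B\in\{X,Z\}}c_B(2+d_B). \tag{B1}$$

*Proof.* Condition on the choices of basis and scoring rule made by all senders and receivers. There are three cases.

If a receiver does not measure, its score is a fresh uniform sign.

If it reads a dead flag, then $y$ is uniform whatever the gate on the flag. This outcome is independent of all other flag and data outcomes, and enters only this score. Hence the score is again a fresh uniform sign.

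If it reads a live flag $B$, then the sender has just prepared both the flag and the data. The outcomes $y,y'$ are independent of each other and of those in other tests of this kind, with means $c_B,d_B$.

The last case occurs with probability $q^2$ for each $B$, which gives (B1). ∎

Each memory is therefore a classical Markov chain driven by independent courier outcomes. Let $\xi_l$ be the mean outcome on its courier wire in layer $l$. If that wire has factor $c$, then $\xi_1=c/2$, and

$$\xi_{l+1}=c\,\frac{1+\mathbb E\tau_l}{2}, \tag{B2}$$

where $\tau_l$ is the score of the data wire in layer $l$. Since $|\mathbb E\tau_l|\le2q^2$, a courier is live with probability at least $1/4$.

### 2. The memory

Fix one memory and write $G=G_a$. Its mean is a polynomial in the $\xi_l$ and in the factors $c_j$ of the memory wires. Let $s_t\in\{0,1\}^b$ list the states of the cells in partition $t$, and define

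$$F_t(s)=\mathbb E[G\mid s_t=s].$$

This function involves only wires in layers after $t$.

**Lemma B.2** (Choice of partitions). *For some $b\in O(\log L)$, one can find in expected time $\mathrm{poly}(L)$ partitions with the following properties.*

*(i) For $t+2b\le L$, every cell at time $t$ is joined to every cell at time $t+2b$ by a chain of overlapping cells at consecutive times.*

*(ii) If $c_j\in[0.98,1]$ on all memory wires in layers after $t$, then $F_t(1,\dots,1)-F_t(0,\dots,0)\ge1/3$.*

*Proof.* Choose the partitions independently and uniformly.

(i) A set of $h$ cells meets at least $h$ cells of the next partition. For $0<h<b$, it meets exactly $h$ with probability

$$\binom bh\Big/\binom{7b}{7h}\le\binom bh^{-6}\le b^{-6}.$$

If a given cell fails to reach all cells in $2b$ steps, then at least $b$ of those steps are of this kind. So (i) fails with probability at most $bL\,4^bb^{-6b}$.

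(ii) Define a lower chain by setting all $c_j=0.98$ and all courier outcomes to $-1$. Define an upper chain by setting all $c_j=1$ and all courier outcomes to $+1$. Since (3) is increasing in the outcomes, the actual chain can be coupled between them.

Suppose that at most a fraction $1/20$ of the cells in the lower chain is dead. A uniformly chosen qubit then reads $-1$ with probability at most $0.025+0.01=0.035$. Averaging over the next partition, a new cell is dead with probability at most

$$\tbinom72(0.035)^2+2\nu+O(1/b)<0.04$$

for large $b$. The $O(1/b)$ term accounts for sampling without replacement.

Suppose instead that at least a fraction $2/3$ of the cells in the upper chain is dead. A uniformly chosen qubit then reads $-1$ with probability at least $1/3$. For large $b$, a new cell is dead with probability at least

$$(1-2\nu)\Big[1-(\tfrac23)^7-\tfrac73(\tfrac23)^6\Big]-O(1/b)>0.72 .$$

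In both cases, the new number of dead cells is a function of $O(b)$ independent outcomes and coins, and of a uniform permutation of $7b$ qubits. Changing one outcome or coin, or applying one transposition, changes it by at most 2. By the bounded-differences inequalities [26], it deviates from its mean by $b/100$ with probability at most $2e^{-c_0b}$, for an absolute constant $c_0>0$.

Start the lower chain from all live cells, or the upper chain from all dead cells, at any time $t$. Averaged over partitions, it leaves the respective region above by time $L$ with probability at most $2Le^{-c_0b}$. Take $b$ to be a sufficiently large multiple of $\log(L+1)$. By Markov's inequality and a union bound, with probability at least $1/2$ the partitions satisfy (i) and make all $2(L+1)$ exit probabilities at most $1/20$. For such partitions,

$$F_t(1,\dots,1)-F_t(0,\dots,0)\ge\tfrac78\Big[0.98\,(0.95)^2-\tfrac13-\tfrac1{20}\Big]>\tfrac13 .$$

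The comparison chains have $2^b=\mathrm{poly}(L)$ states. These conditions can therefore be checked in polynomial time, and the partitions resampled if necessary. ∎

Property (ii) says that the memory corrects errors. The next lemma shows that every single wire nevertheless retains an inverse-polynomial influence of the correct sign.

**Lemma B.3** (Influence of one wire). *There is $\gamma_0\ge e^{-O(b)}$ with the following property. Suppose that $c_j\in[0.98,1]$ on all memory wires in layers after $l$. Then, for all values in $[-1,1]$ of the other variables,*

$$\frac{\partial\,\mathbb EG}{\partial\xi_l}\ge\gamma_0,\qquad\frac{\partial\,\mathbb EG}{\partial c_j}\ge\gamma_0\quad\text{for every memory wire }j\text{ in layer }l .$$

*Proof.* For $l=L+1$, both derivatives are at least $\nu/(8b)$, since every cell is live with probability at least $\nu$.

Now let $l\le t\le L$. Denote by $\Delta_t^-(i)$ and $\Delta_t^+(i)$ the minimum and the maximum, over the states of the other cells, of the increase in $F_t$ when cell $i$ changes from dead to live.

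For $t<L$, the cells at time $t+1$ are independent given $s_t=s$, with live probabilities $\pi_{i'}(s)\in[\nu,1-\nu]$. Thus $F_t(s)=\tilde F_{t+1}(\pi(s))$, where $\tilde F$ denotes the multilinear extension. Both $F_L$ and $\pi$ are increasing, so by induction every $F_t$ with $t\ge l$ is increasing. A partial derivative of $\tilde F_t$ is an average of nonnegative increments. On $[\nu,1-\nu]^b$, each increment has weight at least $\nu^b$, so

$$\partial_i\tilde F_t\ge\max\{\Delta_t^-(i),\ \nu^b\Delta_t^+(i)\}. \tag{B3}$$

By (3), the derivative of a cell's live probability with respect to the mean of one of its outcomes is at least $\nu/16$. Suppose that cell $i$ at time $t$ overlaps cell $i'$ at time $t+1$. Making $i$ live raises $\pi_{i'}$ by at least $0.98\nu/16\ge\chi:=\nu/20$, and lowers no other coordinate of $\pi$. Therefore

$$\Delta_t^-(i)\ge\chi\max\{\Delta_{t+1}^-(i'),\ \nu^b\Delta_{t+1}^+(i')\}. \tag{B4}$$

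We claim that every cell $i$ satisfies

$$\Delta_l^-(i)\ge\chi^{2b}\nu^b/(3b). \tag{B5}$$

Suppose first that $l+2b\le L$. Changing the cells from dead to live one at a time, Lemma B.2(ii) gives a cell $i_*$ with $\Delta_{l+2b}^+(i_*)\ge1/(3b)$. Follow a chain from $i$ to $i_*$, which exists by Lemma B.2(i). Use the second term of (B4) at the last step and the first term at all other steps. This gives (B5).

If instead $l+2b>L$, follow any chain to time $L$ using the first term of (B4). The claim follows from $\Delta_L^-\ge7\cdot0.98/(8b)$.

Finally, condition on $s_{l-1}$, whose law does not involve layer $l$. The outcome on wire $j$ has mean $c_j$ if the cell that prepared it is live, and mean zero otherwise. That cell is live with probability at least $\nu$. The bound $\nu/16$ above holds whatever the means of the other outcomes. Together with (B3) and (B5), this proves both inequalities with

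$$\gamma_0=\frac{\nu^2}{16}\cdot\frac{\chi^{2b}\nu^b}{3b}.$$

∎

### 3. Proof of Proposition IV.1

Set $\gamma=q^2\gamma_0/(4w)$. A calibrated signal wire has $c_j\ge(1-p_0)(1-2\alpha_0^2)\ge0.98$.

The action of the blocks on the data does not depend on the flags, couriers or memories. Hence $\mathcal L_1$ depends only on data and answer gates. By Lemma B.1, $\mathcal L_0$ is affine in $u_j$ for a signal wire, and affine in $(u_j,v_j)$ for a data wire. It does not depend on answer gates.

Assume that all wires of lower rank than $j$ are calibrated. Lemma B.3, (B1), (B2) and the chain rule give the following lower bounds on the coefficients of $u_j$ and, for data wires, of $v_j$.

| Wire | Lower bound, in units of $2(1-p_0)\gamma_0/w$ |
|---|---|
| memory | $1$ |
| courier | $1/4$ |
| flag | $0.98\,q^2/6$ |
| data | $0.98^2q^2/6$ |

For flags we used $2+d_B\ge1$, which holds for every data gate. For data wires we used that the flags in the same layer have lower rank. All four bounds are at least $\gamma$. The forms $u_j$ and $v_j$ are diagonal, so this yields $D_j$ with the stated kernel and gap. Its eigenvalues are at most 2 because $|\mathcal L_0|\le1$, and $\|B_j\|\le1$ because $|\mathcal L_1|\le1$.

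It remains to treat answer wires, for which all data wires are calibrated by assumption. After the auxiliary qubits are traced out, each data wire applies a single-qubit channel, composed of the sender, the noise, the gate and the receiver. Its diamond distance from the identity is at most

$$4q+p_0+2\alpha_0+4q<\epsilon_{\rm th}. \tag{B6}$$

Let $z_i$ be the mean of $Z$ on output $i$ just after $\mathcal W_L$. Theorem III.1 gives $(-1)^{x_i}z_i\ge1/3$. The corresponding term of the loss is $-(\lambda/m)z_i\mu_j(1-2u_j)$. Up to a constant, this is a positive multiple of $u_j$ if $x_i=0$, and of $1-u_j$ if $x_i=1$. The multiple is $2\lambda\mu_j|z_i|/m\in[\lambda/(2m),2]$. ∎

## Appendix C: Proof of Theorem IV.2

Let $c_1\le\alpha_0/32$ be a sufficiently small absolute constant, and set

$$\beta=\min\Big\{\frac{c_1\gamma}{N^2},\frac\epsilon3\Big\},\quad\lambda=\frac{\gamma\beta}{64},\quad\gamma'=\frac\lambda{2m},\quad\zeta=\frac{\gamma'\beta}{32},\quad T=\Big\lceil\frac{8\pi}{\gamma'\beta}\Big\rceil .$$

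Then $T$ and $1/\zeta$ are polynomial in $|C|$ and $1/\epsilon$. Also, $\|H\|_\infty\le(7b+1)/(8b)+\lambda\le1$.

### 1. Local minima

A local minimum of a quadratic form on a sphere is a lowest eigenvector. At a local minimum of $\mathcal L$, this applies to every $\theta_j$. We use Proposition IV.1 in order of increasing rank.

For a signal or answer wire, we obtain $\theta_j\in S_j$. For a data wire, the lowest eigenvalue of $D_j+\lambda B_j$ has modulus at most $\lambda$. The eigenvalue equation then gives

$$\gamma\sin\alpha_j\le\|D_j\theta_j\|\le2\lambda, \tag{C1}$$

so $\alpha_j<\beta$. In both cases the wire is calibrated, and the induction continues.

The loss depends on signal and answer gates only through $u_j$. Once these gates lie in their targets, it is a fixed function of the data gates. Since $\pm\theta_j$ give the same channel, write the data gates as $\theta_j=(\sqrt{1-\|\varphi_j\|^2},\varphi_j)$. Every local minimum gives a critical point in the convex region where all $\|\varphi_j\|<\beta$.

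The function $\mathcal L_0$ is a polynomial in the quadratic forms $u_j,v_j$. Its Hessian at $\varphi=0$ is therefore block diagonal, and Proposition IV.1 bounds it below by $2\gamma$.

All partial derivatives of $\mathcal L_0$ and $\mathcal L_1$ of order at most three are bounded in this region by an absolute constant $c_2$. Indeed, such a derivative involves at most three gates. In those gates, the function is quadratic in each of three 4-vectors and bounded by 1 on their unit spheres, so its coefficients are bounded by an absolute constant.

Throughout the region, the Hessian of $\mathcal L$ thus differs in operator norm from that of $\mathcal L_0$ at the origin by at most

$$3Nc_2(3N\beta+\lambda)\le12c_2N^2\beta\le\gamma,$$

provided $c_1\le1/(12c_2)$. The loss is strictly convex there and has at most one critical point. So all local minima have the same value. A global minimum exists by compactness and is among them. This proves (a).

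### 2. Convergence

A computational-basis measurement, followed by random rounding, gives a $\pm1$ outcome with mean $\mathcal L$. We estimate gradients by (A2), along the tangent directions $-iXU_j$, $-iYU_j$, $-iZU_j$. In the frame formed by $U_j$ and these directions, ten loss values determine $A_j$. By Hoeffding's inequality, polynomially many shots make all gradient and matrix estimates accurate to $\zeta$ in norm, except with total probability $\delta/2$. We assume this accuracy below.

In these frames, both optimizers only multiply gates on the left by unitaries determined by outcomes and private randomness. For the perturbations, this follows from the invariance of the uniform measure. Both therefore satisfy Definition IV.1.

**One gradient step.** Suppose that the wires of lower rank than $j$ are calibrated, and put $f=\theta_j^TD_j\theta_j\in[0,2]$. With the exact gradient of $f$, the numerator of (7) is

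$$(1+f/2-D_j/2)\,\theta_j .$$

The component in $S_j$ is multiplied by $1+f/2$. The other components are multiplied by factors in $[0,\,1+f/2-\gamma_j/2]$. Hence $\tan\alpha_j$ is multiplied by at most $1-\gamma_j/4$. For $\alpha_j<\pi/2$, the angle decreases by at least

$$\int_{1-\gamma_j/4}^1\frac{\tan\alpha_j}{1+t^2\tan^2\alpha_j}\,dt\ \ge\ \frac{\gamma_j}4\sin\alpha_j\cos\alpha_j .$$

On $[\beta,\pi/2-\beta]$, this is at least $\gamma_j\beta/8$.

The vector $\hat g_j$ differs from the gradient of $f$ by at most $\zeta+2\lambda$ for data wires, and by at most $\zeta$ otherwise. Both bounds are at most $\gamma_j\beta/16$. The exact numerator has norm at least 1, so this error changes the new angle by at most $\gamma_j\beta/16$. We conclude:

- If $\beta\le\alpha_j\le\pi/2-\beta$, the angle decreases by at least $\gamma_j\beta/16$.
- If $\alpha_j<\beta$, the new angle is at most $2\beta$.

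These statements allow $D_j$ to change between steps. Thus, as long as the lower ranks stay calibrated, an angle that starts at most $\pi/2-\beta$ never exceeds the larger of its initial value and $2\beta$. After $T$ steps it is at most $2\beta$.

**One epoch.** Suppose that an epoch begins with $\alpha_j\le2\beta$ for all wires of rank below $k$. After the perturbation, these angles are at most $2\beta+\arcsin r\le\alpha_0$. By induction over the steps, these wires all stay calibrated, and they again satisfy $\alpha_j\le2\beta$ at the end.

Now take a wire of rank $k$ and a unit vector $e\in S_j$. If $\alpha_j>\pi/2-\beta$ after the perturbation, then $|e\cdot(\theta_j+r\eta_j)|\le2\beta$. The variable $e\cdot\eta_j$ has density at most $2/\pi$, so this has probability at most $4\beta/r$. Since $4N\beta/r\le1/2$, with probability at least $1/2$ it happens to no wire of rank $k$. In that case the epoch ends with $\alpha_j\le2\beta$ at rank $k$ as well.

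Each epoch thus preserves the completed ranks and completes one more with conditional probability at least $1/2$. After $O(L+\log(1/\delta))$ epochs, all $L+3$ ranks are complete, except with probability $\delta/2$.

At that point, project the signal and answer gates to the nearest unit vectors in their targets. Replace the data gates by those of a global minimum, with matching signs. The result is a global minimum, and no gate has moved by more than $3\beta\le\epsilon$.

**Gatewise minimization.** Suppose that the wires of lower rank than $j$ are calibrated. Up to a multiple of the identity, the estimate of $A_j$ is then within $\gamma_j\beta/16$ of $D_j$. The argument for (C1) shows that its lowest eigenvector has $\sin\alpha_j\le\beta/8$. By induction, after $k$ rounds all wires of rank at most $k$ have $\alpha_j\le\beta$. This proves (b).

### 3. The trained circuit and general noise

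The first claim of (c) is (B6). The second follows from the definition of the answer targets and $\sin^2\alpha_0\le10^{-4}$. For the third, let $\rho^+$ and $\rho^-$ be obtained from $\rho$ by making all memory cells live or dead, respectively. This leaves $\mathcal L_1$ unchanged, and Lemma B.2(ii) at $t=0$ gives the difference $1/3$.

Finally, let the noise on each wire be an arbitrary known channel of strength at most $p_0$. Its affine action $\Lambda$ on the Bloch ball satisfies $\|\Lambda(a)-a\|\le p_0$. If $\|a_*\|\le1-p_0$, then $a\mapsto a_*+a-\Lambda(a)$ maps the ball continuously into itself. It has a fixed point, which solves $\Lambda(a)=a_*$.

The blocks prepare live and dead qubits, test states, and the basis states produced by the final data measurement. Replace each such preparation, with intended Bloch vector $a_0$, by the preimage of $(1-p_0)a_0$ under the noise that follows it. Then (2), (B1) and the expression for the answer terms hold exactly, with damping factor $1-p_0$. Each sender still leaves the data untouched with probability $1-2q$, so (B6) also holds. These are the only properties of the noise used in the proof. ∎

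## References

[1] J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. **9**, 4812 (2018).

[2] S. Wang *et al.*, Noise-induced barren plateaus in variational quantum algorithms, Nat. Commun. **12**, 6961 (2021).

[3] A. A. Mele *et al.*, Noise-induced shallow circuits and the absence of barren plateaus, arXiv:2403.13927.

[4] P. Singkanipa and D. A. Lidar, Beyond unital noise in variational quantum algorithms: noise-induced barren plateaus and limit sets, arXiv:2402.08721.

[5] G. Crognaletti, M. Grossi, and A. Bassi, Estimates of loss function concentration in noisy parametrized quantum circuits, arXiv:2410.01893.

[6] A. Angrisani, A. A. Mele, M. S. Rudolph, M. Cerezo, and Z. Holmes, Simulating quantum circuits with arbitrary local noise using Pauli propagation, arXiv:2501.13101.

[7] M. Cerezo *et al.*, Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

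[8] D. Aharonov and M. Ben-Or, Fault-tolerant quantum computation with constant error rate, SIAM J. Comput. **38**, 1207 (2008).

[9] A. Yu. Kitaev, Quantum computations: algorithms and error correction, Russ. Math. Surv. **52**, 1191 (1997).

[10] M. Ben-Or, D. Gottesman, and A. Hassidim, Quantum refrigerator, arXiv:1301.1995.

[11] A. Deshpande *et al.*, Dynamic parameterized quantum circuits: expressive and barren-plateau free, arXiv:2411.05760.

[12] A. Angrisani, A. Schmidhuber, M. S. Rudolph, M. Cerezo, Z. Holmes, and H.-Y. Huang, Classically estimating observables of noiseless quantum circuits, arXiv:2409.01706.

[13] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas, and V. Dunjko, On the relation between trainability and dequantization of variational quantum learning models, arXiv:2406.07072.

[14] C.-F. Chen, H.-Y. Huang, J. Preskill, and L. Zhou, Local minima in quantum systems, arXiv:2309.16596.

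[15] Z. Chen, Y. Shao, Z. Liu, and Z. Wei, Taming barren plateaus in arbitrary parameterized quantum circuits without sacrificing expressibility, arXiv:2511.13408.

[16] A. Skolik, J. R. McClean, M. Mohseni, P. van der Smagt, and M. Leib, Layerwise learning for quantum neural networks, Quantum Mach. Intell. **3**, 5 (2021).

[17] J. Kelly *et al.*, Scalable in situ qubit calibration during repetitive error detection, Phys. Rev. A **94**, 032321 (2016).

[18] J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in *Automata Studies* (Princeton University Press, 1956).

[19] A. Makur, E. Mossel, and Y. Polyanskiy, Broadcasting on random directed acyclic graphs, IEEE Trans. Inf. Theory **66**, 780 (2020).

[20] P. Aliferis, D. Gottesman, and J. Preskill, Quantum accuracy threshold for concatenated distance-3 codes, Quantum Inf. Comput. **6**, 97 (2006).

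[21] M. Christandl, O. Fawzi, and A. Goswami, Fault-tolerant quantum input/output, arXiv:2408.05260.

[22] C. H. Bennett and G. Brassard, Quantum cryptography: public key distribution and coin tossing, in *Proc. IEEE Int. Conf. on Computers, Systems and Signal Processing* (1984).

[23] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, How to escape saddle points efficiently, in *Proc. ICML* (2017).

[24] K. Wada, R. Raymond, Y. Sato, and H. C. Watanabe, Sequential optimal selection of a single-qubit gate and its relation to barren plateau in parameterized quantum circuits, arXiv:2209.08535.

[25] D. Aharonov, X. Gao, Z. Landau, Y. Liu, and U. Vazirani, A polynomial-time classical algorithm for noisy random circuit sampling, in *Proc. STOC* (2023).

[26] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics* (Cambridge University Press, 1989).
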